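# Learning Optimal Augmented Networks Beyond Forests: The Four Tractable Restrictions

Claude

*Autonomous unpublished manuscript*

## Abstract

A naive Bayes classifier can be augmented with an optimal tree or forest in polynomial time, whereas optimal paths, polytrees and networks of treewidth two are NP-hard to find. In 2001 Meek raised the question of which broader classes than trees remain tractable, and structural restrictions have since been examined one at a time. We classify all classes of decomposable networks that are closed under deleting attributes and under disjoint union. Unless P = NP, an MDL-optimal network can be found in polynomial time for exactly four of them: edgeless graphs, matchings, forests and triangular cacti. The last class allows linearly many three-way interactions. We learn it by extending the threshold argument of Hamine and Helman from edges to triangles. Among classes of bounded clique size, the same dichotomy holds for maximum likelihood, and the hardness holds for binary data.

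## 1 Introduction

A Bayesian network classifier estimates the joint distribution of a class variable and a set of attributes from labeled data. Naive Bayes treats the attributes as independent given the class. It can be improved by adding *augmenting arcs* between attributes, chosen to optimize the likelihood (ML) or the minimum description length (MDL) score. Since the general problem is hard, the arcs are usually required to obey a structural restriction.

It is natural to ask which restrictions allow an optimal network to be found efficiently. Chow and Liu [2] give an algorithm for trees, which Friedman, Geiger and Goldszmidt [4] adapt to classifiers. Suzuki [21] learns MDL-optimal forests, and Hamine and Helman [8] do so for classifiers. Their argument is that an arc is worth adding when its mutual information exceeds a threshold, and that its direction is irrelevant.

Most other restrictions that have been studied are hard. Dasgupta [3] shows this for polytrees, Meek [17] for paths, and Hemmecke, Lindner and Studený [9] for forests with a degree bound of two or more. Srebro [20] and Korhonen and Parviainen [12] show it for treewidth two and above. Meek closes his note by suggesting that a well chosen class broader than trees might be tractable. The extensions known to us permit a fixed number of exceptional arcs or vertices [6, 7, 13]. Grüttemeier and Komusiewicz [7] pose the general task of separating the easy constraints from the hard ones, and add degree two and component size three to the hard list.

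In this paper, we carry out this task for all classes of decomposable networks closed under vertex deletion and disjoint union. There is exactly one tractable class beyond forests, the triangular cacti. We also obtain a classification for arbitrary networks that are restricted through a triangulation of their moral graph. Classes that are not closed under disjoint union, and restrictions on arc directions, lie outside our results.

The algorithm uses Lovász's encoding of triangle systems as matroid parity [16], which has been applied to planar subgraphs [1] and Steiner trees [19]. We are not aware of an earlier use in structure learning. The hardness theorem is in the spirit of Lewis and Yannakakis's theorem on vertex deletion [15], but needs different reductions.

Section 2 defines the structures and Section 3 reviews the score and the results we use. Section 4 develops the threshold for triangles. Section 5 gives the algorithm and states the classification, and Section 6 contains the proofs.

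## 2 Cactus Augmented Bayes Networks

The attributes $X_1,\dots,X_n$ have $r_1,\dots,r_n$ states, and the class variable $C$ has $r_C$ states. The class is a parent of every attribute, so we identify a network with its acyclic graph $B$ of augmenting arcs. Taking $r_C=1$ gives ordinary Bayesian network learning. Let $\Pi_i$ be the set of parents of $X_i$ in $B$.

The *moral graph* of $B$ is obtained by joining any two parents of a common child and dropping directions. The network is *decomposable* if such parents are already adjacent.

In this paper a *cactus* is a graph with no cycle of length four or more. Equivalently, each of its blocks is an edge or a triangle. A *cactus augmented network* is a decomposable network whose graph is a cactus.

More generally, a *restriction* is a class $\mathcal G$ of chordal graphs, taken up to isomorphism and containing the one-vertex graph, such that:

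- deleting a vertex from a member gives a member;
- the disjoint union of two members is a member.

Examples are the chordal graphs of bounded treewidth, pathwidth, degree or component size, the planar chordal graphs, the interval graphs, and the disjoint unions of paths, of stars or of cliques.

A restriction is *bounded* if its cliques have at most some constant number $\omega$ of vertices. We write $\overline{\mathcal G}$ for the class of all subgraphs of members of $\mathcal G$. Each graph in $\overline{\mathcal G}$ has a *completion*, that is, a supergraph in $\mathcal G$ on the same vertices.

## 3 Background

The input lists the states of each variable and $N$ instances. Entropies are empirical and logarithms are natural. Apart from a constant, the score to be minimized is

$$\mathrm{score}(B)=\lambda|B|+N\sum_i H(X_i\mid \Pi_i,C),\qquad |B|=r_C\sum_i (r_i-1)\prod_{j\in\Pi_i}r_j, \tag{1}$$

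where $\lambda=\frac12\log N$ for MDL and $\lambda=0$ for ML.

We use the following standard facts (see [14]). The graphs of decomposable networks are exactly the chordal graphs, and the model and its score depend only on the graph. Every distribution represented by $B$ belongs to the model of any chordal supergraph of its moral graph. Every cycle of a chordal graph can be triangulated by chords. A chordal graph with cliques of size at most $\omega$ has treewidth less than $\omega$.

The algorithm relies on one further result. A *line* is a pair of vectors.

**Weighted linear matroid parity (Iwata and Kobayashi [10]).** *Given lines over $GF(2)$ with rational weights, one can find in deterministic polynomial time a maximum weight set of lines whose vectors are jointly linearly independent.*

Our reductions start from directed Hamiltonian path, independent set in graphs of maximum degree three, three-dimensional matching, and exact cover by 3-sets. All are NP-complete [5]. So is exact cover by 5-sets: to an instance on $3k$ elements add $k$ disjoint new pairs, and replace each set by its unions with each pair.

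## 4 Some Insights

Root each component of a cactus, and let $u$ be the vertex of a block $S$ nearest the root. Direct an edge $\{u,v\}$ as $u\to v$. Direct a triangle $\{u,v,w\}$ as $u\to v$, $u\to w$, $v\to w$. This gives a decomposable network.

By the chain rule, the vertices of $S\setminus\{u\}$ contribute entropy $H(X_S\mid C)-H(X_u\mid C)$ to (1). They also contribute $r_C(\prod_{i\in S}r_i-r_u)$ parameters. Comparing with naive Bayes, we get

$$\mathrm{score}(B)=\mathrm{score}(\text{naive Bayes})-\sum_{\text{blocks }S} g(S), \tag{2}$$

where the *gain* of a block is

$$g(S)=N\Big(\sum_{i\in S}H(X_i\mid C)-H(X_S\mid C)\Big)-\lambda r_C\Big(\prod_{i\in S}r_i-1-\sum_{i\in S}(r_i-1)\Big). \tag{3}$$

The vertex $u$ has disappeared from (3). For an edge, $g(S)>0$ is the threshold condition of [8], and (3) shows that a triangle also has a threshold that is independent of direction. Deleting the edges of a block leaves a cactus, so blocks that do not pass their threshold are never needed. Thresholds differ between blocks, so we must optimize the gains themselves, as Suzuki does for edges.

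An edge uses one unit of rank in the graphic matroid, which is why Kruskal's algorithm finds the best forest. A triangle uses two units, which leads to matroid parity. Larger blocks use three or more, and this suggests hardness. The difficulty in proving it is that we know very little about which large graphs an arbitrary restriction contains.

Triangles can matter a great deal. Suppose the attributes form independent triples, each consisting of two fair bits and their parity. No forest improves on naive Bayes, while a cactus saves one bit per triple on every instance.

## 5 The Algorithm

Let $e_1,\dots,e_n,f_1,\dots,f_n$ be a basis of $GF(2)^{2n}$.

1. Compute $g(S)$ for all pairs and triples of attributes, and discard those with $g(S)\le 0$.
2. For each remaining triple $S=\{u,v,w\}$, form one line $(e_u+e_v,\ e_v+e_w)$ of weight $g(S)$.
3. For each remaining pair $S=\{u,v\}$, form the $n$ lines $(e_u+e_v,\ f_j)$, each of weight $g(S)$.
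4. Find a maximum weight independent set of lines.
5. Make each selected pair or triple a clique, and direct the edges as in Section 4.
6. Add $C$ as a parent of every attribute and return the network.

The running time is polynomial, though of high degree. The next section proves that the output is optimal and that the restriction cannot be relaxed further.

**Theorem 1.** *Fix a restriction $\mathcal G$, and consider finding an optimal decomposable network whose graph is in $\mathcal G$.*

*(a) If $\mathcal G$ is the class of edgeless graphs, matchings, forests or cacti, the problem is solvable in polynomial time for both MDL and ML.*

*(b) For every other $\mathcal G$, the problem is NP-hard for MDL. If $\mathcal G$ is also bounded, it is NP-hard for both MDL and ML, even with binary attributes.*

An unbounded restriction contains all complete graphs, so its ML problem is trivial. Theorem 1 therefore covers every case.

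**Theorem 2.** *Fix a bounded restriction $\mathcal G$, and consider finding an optimal network, decomposable or not, whose moral graph is in $\overline{\mathcal G}$. For ML, the problem is solvable in polynomial time for the four classes above. For MDL, it is solvable in polynomial time for the first three. In all other cases it is NP-hard, even with binary attributes.*

The moral graph of a polytree of in-degree two is a cactus. Hence the algorithm, run with $\lambda=0$, attains a likelihood at least as high as that of every such polytree, although the best one is NP-hard to find [3].

## 6 Proof

### 6.1 Optimality

Consider a set of lines from steps 2 and 3. Replace each pair by its edge and each triple by the path $u,v,w$. The lines are independent exactly when their vectors $f_j$ are distinct and the resulting multigraph is a forest. The forest condition says that, as the pairs and triples are added one by one, each joins vertices from distinct components. This holds exactly when they are the blocks of a cactus.

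A cactus has fewer than $n$ blocks, so distinct $f_j$ are always available. By (2), step 4 finds an optimal cactus.

Finite precision suffices. Twice the total gain of a cactus has the form $\log(a/b)$, where $a,b\le 2^\ell$ are positive integers and $\ell$ is polynomial in the input size. The tests in step 1 are thus integer comparisons, and unequal total gains differ by at least $2^{-2\ell-2}$. After each weight is rounded to within $2^{-2\ell-3}/n$, any maximizer is still a true optimum.

For forests, omit the triples. For matchings, find a maximum weight matching with weights (3). This proves Theorem 1(a).

If a moral graph is a forest, the network is already decomposable. If it is a cactus, the decomposable network on that cactus has at least the same likelihood. This gives the positive statements of Theorem 2.

### 6.2 From weights to data

From now on $r_C=1$. A *family* is a nonempty class $\mathcal M$ of graphs closed under subgraphs and disjoint unions. An *item* is a set of two or three vertices.

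An instance of the *packing problem* of $\mathcal M$ has forced items, optional items with positive integer weights in unary, and a target. A choice of optional items defines a graph in which each forced or chosen item is a clique. The choice is a *solution* if this graph is in $\mathcal M$. We call $\mathcal M$ *hard* if it is NP-hard to decide whether some solution reaches the target. Forced items can be simulated by giving each a weight larger than the total optional weight and raising the target accordingly.

A network *covers* a set $S$ if $S\setminus\{i\}\subseteq\Pi_i$ for some $i\in S$. This $i$ is unique by acyclicity. Let $w(B)$ be the total weight of the covered items. The next lemma follows Srebro's method of mixing biased parities [20].

**Lemma 1.** *Fix $\omega$. Given positive integer item weights of total $W$, one can construct in time $\mathrm{poly}(n,W)$ a binary data set and a number $\gamma\ge 1/\mathrm{poly}(n,W)$ such that every $B$ of in-degree less than $\omega$ satisfies*

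$$\sum_i H(X_i\mid\Pi_i)=n\log 2-\gamma\,\big(w(B)\pm\tfrac15\big). \tag{4}$$

*Proof.* Let $U$ be a list of $\mathrm{poly}(n)$ binary rows that is uniform on any $\omega+3$ coordinates. For example, evaluate all polynomials of degree less than $\omega+3$ at $n$ points of a field $GF(2^b)$ of size $O(n)$, and keep one bit of each value. For an item $S$, let $U_S$ consist of two copies of each row of $U$ with even parity on $S$.

Write $\chi_I(x)=(-1)^{\sum_{i\in I}x_i}$. For $1\le|I|\le\omega$, the mean of $\chi_I$ on $U_S$ equals the mean of $\chi_I(1+\chi_S)$ on $U$. This is $1$ if $I=S$ and $0$ otherwise.

Put $\kappa=20W$ and $a_S=\lfloor\kappa\sqrt{w(S)}\rfloor$, and take any polynomially bounded integer $J\ge 40n\kappa W^3$. The data consist of $a_S$ copies of each $U_S$, together with $J-\sum a_S$ copies of $U$.

For $|I|\le\omega$, the marginal on $I$ has density $1+f$ relative to the uniform distribution, where

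$$f=\sum_{S\subseteq I}(a_S/J)\chi_S,\qquad |f|\le\varphi:=\kappa W/J\le\tfrac12 .$$

For $|x|\le\frac12$ we have $(1+x)\log(1+x)=x+x^2/2\pm|x|^3$. Orthogonality of the $\chi_S$ gives

$$|I|\log2-H(X_I)=\frac1{2J^2}\sum_{S\subseteq I}a_S^2\pm\varphi^3 .$$

Subtract this identity for $\Pi_i$ from the one for $\Pi_i\cup\{i\}$, and sum over $i$. Each covered item appears once. Set $\gamma=\kappa^2/(2J^2)$. The cubic errors total at most $2n\varphi^3\le\gamma/10$. Replacing each $a_S^2$ by $\kappa^2w(S)$ costs at most $2\kappa W/(2J^2)=\gamma/10$. ∎

Let $\mathcal G$ be bounded. Repeating the data polynomially many times preserves (4) and makes every admissible MDL penalty at most $N\gamma/10$. For either score,

$$\mathrm{score}(B)=Nn\log 2-N\gamma\,\big(w(B)\pm\tfrac3{10}\big),$$

so an optimal network maximizes the integer $w(B)$.

The items covered by a network are cliques of its moral graph. Conversely, a decomposable network on a completion of a solution covers all its items. Hence, in both theorems, the maximum of $w(B)$ is the packing optimum of $\overline{\mathcal G}$. It remains to determine when $\overline{\mathcal G}$ is hard.

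### 6.3 Families that omit a forest or a cactus

Let $P_p$ be the path on $p$ vertices. The first reduction uses an all-or-nothing gadget of the kind familiar from graph factor problems [11].

**Lemma 2.** *A family that contains $P_3$ but omits some path is hard, even when all items are pairs.*

*Proof.* Let $P_p$ be the longest path in the family. Take an instance of exact cover with $h$ elements and $m$ sets of size three, and create a vertex for each element. For each set $\{x_1,x_2,x_3\}$, create:

- vertices $v_1,v_2,v_3$, with optional *central* edges $v_1v_2$ and $v_2v_3$ of weight 2;
- disjoint forced paths $Q_1,Q_2,Q_3$, each on $p-1$ new vertices;
- an optional edge of weight 2 from one end of $Q_i$ to $x_i$;
- an optional edge of weight $1+d_i$ from the other end of $Q_i$ to $v_i$, where $(d_1,d_2,d_3)=(1,2,1)$.

A solution contains no $P_{p+1}$. So each $Q_i$ uses at most one optional edge, and a vertex joined to $Q_i$ has no other edge.

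Charge one unit of each chosen edge at an element to that element. Each element receives at most one unit. Within a set's gadget, let $I$ consist of those $v_i$ that are joined to $Q_i$. Since $d_i$ is the number of central edges at $v_i$, the gadget's remaining weight is at most

$$\#\{\text{paths }Q_i\text{ that use an optional edge}\}+4-\#\{\text{central edges with exactly one end in }I\}.$$

This is at most 7. Equality requires that all three paths be joined to their $v_i$, or all three to their $x_i$. A solution of weight $7m+h$ therefore yields an exact cover.

Conversely, given an exact cover, join the paths of its sets to their elements and choose their central edges. Join all other paths to their $v_i$. This has weight $7m+h$, and its components are paths on at most $p$ vertices. ∎

For a rooted graph $F$, let $G\circ F$ be $G$ with a copy of $F$ attached by its root at every vertex. The next lemma replaces an unknown forbidden graph by a small known one.

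**Lemma 3.** *Let $G\in\mathcal M$ have at least one vertex. Suppose that $F=K_2$ and $\mathcal M$ omits a forest, or that $F=K_3$ and $\mathcal M$ omits a cactus. Then there is a family $\mathcal M'\subseteq\mathcal M$ with $G\in\mathcal M'$ and $G\circ F\notin\mathcal M'$, such that $\mathcal M$ is hard if $\mathcal M'$ is.*

*Proof.* Let $F^0$ be a single vertex and $F^{k+1}=F^k\circ F$. The operation is associative, so also $F^{k+1}=F\circ F^k$. Every forest (respectively cactus) is a subgraph of some $F^k$. Hence there is a largest $k$ with $G\circ F^k\in\mathcal M$.

The family $\mathcal M'=\{H: H\circ F^k\in\mathcal M\}$ contains $G$ and omits $G\circ F$. Its packing problem reduces to that of $\mathcal M$ by forcing a copy of $F^k$ at every vertex. ∎

**Lemma 4.** *A family of forests that contains $P_3$ but omits some forest is hard.*

*Proof.* By Lemma 3 we may assume that it omits $P_3\circ K_2$. By Lemma 2 we may then assume that it contains all paths. As in [17], we reduce from Hamiltonian path.

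Given a loopless digraph on $h$ vertices, force an edge $v^-v^+$ for each vertex $v$. For each arc $(u,v)$, add an optional edge $u^+v^-$ of weight 1. Two chosen arcs with a common head or a common tail create $P_3\circ K_2$, and a directed cycle creates a cycle. So a solution of weight $h-1$ is a Hamiltonian path. Conversely, a Hamiltonian path gives the graph $P_{2h}$. ∎

**Lemma 5.** *A family that contains $K_3$ but omits some cactus is hard.*

*Proof.* By Lemma 3 we may assume that $K_3\circ K_3\notin\mathcal M$. Let $G^\triangle$ be obtained from $G$ by extending each edge to a triangle with a new vertex. There are three cases.

*Suppose $P_3^\triangle\notin\mathcal M$.* Given a graph of maximum degree three, represent each vertex by the set of its incident edges, padded to a triple with new elements. Make these triples optional, of weight 1. Two triples that meet form $P_3^\triangle$, while disjoint triangles are allowed. The solutions are therefore the independent sets.

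*Suppose $P_3^\triangle\in\mathcal M$ and $P_6^\triangle\notin\mathcal M$.* Lemma 2 applies to the family $\{G:G^\triangle\in\mathcal M\}$. Adding a new vertex to each pair transfers the hardness to $\mathcal M$.

*Suppose $P_6^\triangle\in\mathcal M$.* Take a graph of maximum degree three and subdivide every edge twice. This raises the independence number by the number of original edges [18]. Color one edge red at each vertex of degree three, and color all other edges blue. Each vertex now has at most one red edge and at most two blue edges.

For each vertex $u$, create an optional triple $T_u=\{t_u,p_u,p'_u\}$ of weight 1. Call $p_u$ and $p'_u$ its corners.

- For a red edge $uv$, identify $t_u$ with $t_v$.
- For a blue edge $uv$, take an unused corner $p$ of $T_u$ and an unused corner $p'$ of $T_v$. Force triples $\{p,p',c\}$ and $\{c,c',c''\}$, where $c,c',c''$ are new.
- At each corner $p$ that remains unused, force the same two triples with $p'$ new as well.

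If $T_u$ and $T_v$ are both chosen for a red edge, then $T_u$ carries disjoint triangles at its three vertices. If they are both chosen for a blue edge, the same is true of $\{p,p',c\}$. Either way $K_3\circ K_3$ appears. Conversely, when an independent set is chosen, every component is a subgraph of $P_6^\triangle$. Again the solutions are the independent sets. ∎

### 6.4 Restrictions that go beyond cacti

In this subsection $\mathcal M=\overline{\mathcal G}$ for a bounded restriction $\mathcal G$. We first construct a fixed graph which, when attached to certain vertices, effectively prevents short paths between them.

A *marked graph* is a graph with some vertices marked. We regard a rooted graph as a connected graph whose only marked vertex is the root. The *bouquet* $R^{(j)}$ consists of $j$ copies of a rooted graph $R$ sharing their root. We call $R$ *repeatable* if all its bouquets are in $\mathcal M$.

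An *anchor* is a graph $A$ with a set $Z$ of *hubs* and a *port* outside $Z$, such that $A-Z$ is connected and every hub has a neighbor in $A-Z$. For a marked graph $G$, form $G[A]$ by attaching a copy of $A$ by its port at every marked vertex, with all copies sharing the same hubs. We say that $G$ is *free* for $A$ if $(tG)[A]\in\mathcal M$ for all $t$, where $tG$ denotes $t$ disjoint copies.

If $G$ is connected, then $G[A]$ is again an anchor with the same hubs, once a marked vertex of $G$ is taken as its port. A *marked path* is a path of positive length with exactly its two ends marked.

**Lemma 6.** *Let $R$ be repeatable, and let $\mathcal L$ be a finite list of marked paths and non-repeatable rooted graphs. There is an anchor for which $R$ is free and no member of $\mathcal L$ is free.*

*Proof.* Call an anchor *good* if all bouquets of $R$ are free for it. The one-vertex anchor is good. If $A$ is good, then so is $R^{(j)}[A]$.

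If a good anchor $A$ has $s$ hubs, then $(sR)[A]\in\mathcal M$ has a $K_{s,s}$ minor. Its treewidth is thus at least $s$, and so $s<\omega$. Let $A_0$ be a good anchor with as many hubs as possible.

We claim that there is a good $A$ for which no $L[A]$ with $L\in\mathcal L$ is good. Otherwise we can choose $L_1,L_2,\ldots\in\mathcal L$ so that all the anchors

$$A_i=L_i\big[R^{(i)}[A_{i-1}]\big],\qquad i\ge1,$$

are good. Each $A_i$ lies in $\mathcal M$ and contains $A_{i-1}$, with the same port and hubs. Some $L$ occurs infinitely often among the $L_i$.

If $L$ is a rooted graph, the $A_i$ contain all its bouquets. This contradicts the assumption that $L$ is not repeatable.

If $L$ is a marked path, each step with $L_i=L$ adds a new copy of $L$. This copy leads from the port to the port of a new copy of $R^{(i)}[A_{i-1}]$, which contains $R^{(i)}[A_0]$. The parts added at different steps share only the hubs and the original port. Let $A'$ be $A_0$ with the path $L$ attached at its port, and declare the far end of the path an additional hub. Then every $(tR^{(j)})[A']$ is a subgraph of some $A_i$. So $A'$ is good and has more hubs than $A_0$, a contradiction. This proves the claim.

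Take $A$ as in the claim. Since $\mathcal L$ is finite, there is a $j$ such that $R^{(j)}$ is free for none of the anchors $L[A]$. The anchor $A^*=R^{(j)}[A]$ is good, so $R$ is free for it. Since $(tL)[A^*]$ contains $(tR^{(j)})[L[A]]$, no $L\in\mathcal L$ is free for it. ∎

Suppose now that we have $R$, $\mathcal L$ and an anchor $A$ satisfying the conclusion of Lemma 6, and that $\mathcal L$ includes all marked paths of length at most 15. Consider packing instances in which some vertices are marked.

- A choice is *clean* if its graph is in $\mathcal M$ and contains no copy of a member of $\mathcal L$ with marked vertices placed on marked vertices.
- A choice is *safe* if each component either is an unmarked member of $\mathcal M$, or has exactly one marked vertex and embeds in $R$ with that vertex at the root.

A *switch* is a fixed marked instance with $q\in\{3,5\}$ unmarked *terminals*. Each terminal $v$ has an optional triple $\{v,z,x\}$ of weight $\pi$, called its *link*. Here $z$ is marked, $x$ is unmarked, and neither occurs in any other item. For some number $\beta$ we require:

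- **(S1)** Every clean choice has weight at most $\beta$, with equality only if it contains all links or none.
- **(S2)** There is a safe choice of weight $\beta$ with all links, and one with none.

**Lemma 7.** *If a switch exists, then $\mathcal M$ is hard.*

*Proof.* Take an instance of exact cover with $h$ elements and $m$ sets of size $q$. Use one switch per set, identify the vertices $x$ of its links with the elements of the set, and raise all link weights to $\pi+1$. Put $\tau=\beta m+h$.

An exact cover gives a safe choice of weight $\tau$, by (S2). In a clean choice each element lies in at most one chosen link, since two would create a marked path of length two. By (S1), a clean choice of weight at least $\tau$ therefore yields an exact cover.

It remains to enforce cleanliness. Choose a constant $t$ with $(tL)[A]\notin\mathcal M$ for all $L\in\mathcal L$. Let $W$ be the total optional weight of the instance. Take $T=t|\mathcal L|W+1$ disjoint copies of it. Attach $A$ at every marked vertex using forced edges, with shared hubs, and set the target to $T\tau$.

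A safe choice repeated in every copy is a solution, because $R$ is free and $\mathcal M$ is closed under disjoint union. On the other hand, in any solution fewer than $t|\mathcal L|$ copies fail to be clean. If there is no exact cover, the weight is thus at most $T(\tau-1)+t|\mathcal L|W<T\tau$. ∎

**Lemma 8.** *If $\mathcal M$ contains all cacti and some other graph, then it is hard.*

*Proof.* The *diamond* $D$ consists of two triangles $abc$ and $bcd$. Triangulating a cycle of length at least four inside its completion shows that $D\in\mathcal M$.

In each case below we give a switch with at most 15 vertices. In a clean choice of such a switch, no component has two marked vertices. We write $j$ for the number of chosen links.

**Case 1: some repeatable rooted graph is not a cactus.** Complete a large bouquet of this graph. Each copy then contains a diamond and a shortest path to it from the root. There are finitely many possible shapes. Hence some repeatable graph consists of a path of length $\ell\ge0$ from the root to an otherwise disjoint diamond.

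Apply Lemma 6 to this graph and the marked paths of length at most $2\ell+15$. Append a path of length $\ell$ to the port of the anchor, and move the port to its far end. For the new anchor a rooted diamond $R$ is free, and no marked path of length at most 15 is free. Let $\mathcal L$ consist of these paths.

The switch has the two triangles of $R$ as optional items of weight 3. The root is marked, the other three vertices are terminals, and $\pi=2$, $\beta=6$.

With neither triangle the weight is $2j$. With one triangle a clean choice has $j\le1$, so its weight is at most 5. With both it has $j=0$ and weight 6. The two choices of weight 6 are safe.

**Case 2: every repeatable rooted graph is a cactus.** Let $R$ be formed by joining all rooted cacti on at most 15 vertices at their roots. It is repeatable, since its bouquets are cacti. Let $\mathcal L$ consist of the marked paths of length at most 15 and the rooted graphs on at most 15 vertices that are not cacti. Apply Lemma 6.

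In a clean choice of a switch, every component with a marked vertex is now a cactus. Conversely, any component that is a cactus with one marked vertex is permitted in a safe choice. Let $D'$ be $D$ with pendant edges $bu$ and $cu'$.

*Case 2a: $\mathcal M$ contains the 5-cycle.* It then contains a triangulated pentagon. Make its three triangles optional, of weight 5, and make all five vertices terminals. Set $\pi=3$, $\beta=15$.

With no triangle the weight is $3j$. With one, $j\le3$ and the weight is at most 14. Two triangles either form a diamond or connect all five terminals, so $j\le1$ and the weight is at most 13. With all three, $j=0$ and the weight is 15. The two choices of weight 15 are safe.

*Case 2b: $\mathcal M$ omits the 5-cycle and contains $D'$.* Force $bu$ and $cu'$. Make $abc$, $bcd$ and $uu'$ optional, each of weight 3. The terminals are $a,b,d$, and $\pi=1$, $\beta=6$.

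With neither triangle the weight is at most $3+j$. Either triangle excludes $uu'$, which would close a 5-cycle. With one triangle, $j\le2$ and the weight is at most 5. With both, $j=0$ and the weight is 6. The choice of both triangles is safe, and so is the choice of $uu'$ with all links.

*Case 2c: $\mathcal M$ omits $D'$.* Add the two pendant edges to $D$ one at a time. We find a graph $G\in\{D,\,D+bu\}$ in $\mathcal M$ and a vertex $v$ at which no pendant edge can be added within $\mathcal M$.

Force the edges of the cactus $G-ab$. Add a marked vertex $z_0$ and terminals $y_1,y_2,y_3$. The optional edges are $ab$ of weight 7, $vz_0$ of weight 4, and each $vy_i$ of weight 2. Set $\pi=1$, $\beta=10$.

If $ab$ is chosen, no other optional edge is, and the weight is $7+j$. If $vz_0$ is chosen, no $y_i$ has both its edge and its link, so the weight is at most $4+2(3-j)+j=10-j$. If neither is chosen, the weight is at most 9. The choice of $ab$ with all links is safe, and so is the choice of $vz_0$ with all three $vy_i$.

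In every case (S1) and (S2) hold, and Lemma 7 applies. ∎

### 6.5 Completing the classification

**Bounded restrictions.** Let $\mathcal M=\overline{\mathcal G}$.

- If $P_3\notin\mathcal M$, then $\mathcal M$ is the class of edgeless graphs or of matchings.
- If $P_3\in\mathcal M$ and $K_3\notin\mathcal M$, chordality implies that $\mathcal M$ consists of forests. By Lemma 4 it is the class of all forests or is hard.
- If $K_3\in\mathcal M$, then by Lemmas 5 and 8 it is the class of all cacti or is hard.

If $\mathcal M$ is one of the four classes, then $\mathcal G=\mathcal M$. To see this, note that each member is an induced subgraph of a member to which no edge can be added. For matchings, give each isolated vertex a partner. For forests, join a new vertex to one vertex of each component. For cacti, do the same and then extend each bridge to a triangle with a new vertex. The resulting graph is its own completion, so it and its induced subgraphs lie in $\mathcal G$.

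Together with Section 6.2, this proves the hardness statements of both theorems for all bounded restrictions other than the four.

**Unbounded restrictions.** The members of $\mathcal G$ with no 5-clique form a bounded restriction containing $K_4$, so their packing problem is hard. Take the data of Lemma 1 with $\omega=4$, and let $N_0$ be the number of rows.

Let $q\ge n$ be a power of 4. Give each attribute a second component in $GF(q)$, by pairing every row with the values of every polynomial of degree less than four at $n$ fixed points. This adds $\log q$ to each entropy $H(X_i\mid\Pi_i)$ with $|\Pi_i|\le3$. Repeat the data $\sqrt q$ times, so that $N=N_0q^{9/2}$.

Take $q$ to be a sufficiently large polynomial in $n$ and $W$. A network with a 5-clique has penalty at least $\frac12q^5\log N$. This exceeds the whole score of the empty network, which is at most $Nn\log(2q)+nq\log N$. Every other decomposable network has penalty at most $n(2q)^4\log N\le N\gamma/10$. As in Section 6.2, an MDL-optimal network solves the packing problem. This completes Theorem 1.

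**MDL with a cactus as moral graph.** This is the last case of Theorem 2. Take an instance of three-dimensional matching on elements $x_i,y_i,z_i$, $1\le i\le k$, and add vertices $c_1,\dots,c_{k-1}$. We *list* each given triple $\{x,y,z\}$, with *head* $z$, and each triple $\{z_i,z_{i+1},c_i\}$, with head $c_i$.

Give every listed triple weight 20. Give weight 1 to every pair formed by the head of a listed triple and another of its members. All other sets have weight 0.

Apply Lemma 1 with $\omega=3$ and $J\ge2\kappa^2|U|$. Then

$$\theta:=\frac{\lambda}{N\gamma}=\frac{J^2\log N}{N\kappa^2}\ge2 .$$

Doubling the data multiplies $\theta$ by a factor in $(\frac12,\frac34]$, so we may arrange that $2\le\theta\le4$ with $N$ still polynomial. For binary attributes, $|B|$ is the number of nonempty covered sets. Hence

$$\mathrm{score}(B)=\text{constant}-N\gamma\Big(\sum_{S\text{ covered},\ |S|\ge2}\big(w(S)-\theta\big)\pm\tfrac15\Big). \tag{5}$$

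Each set in this sum lies in one block of the moral graph. Call a block *proper* if it is a listed triple whose only arcs are the two into its head. A proper block contributes $22-3\theta\ge10$. Any other covered listed triple contributes, together with its pairs, at most $21-3\theta$. All remaining blocks contribute at most 0.

A cactus on $4k-1$ vertices has at most $2k-1$ triangles. So the sum in (5) equals $(2k-1)(22-3\theta)$ for a network consisting of $2k-1$ proper blocks, and is smaller by at least 1 for any network with fewer proper blocks.

A perfect matching, together with the triples at the $c_i$, gives such a network. Conversely, suppose a network has $2k-1$ proper blocks. Their heads are distinct, because no vertex has more than two parents. Thus every $c_i$ and every $z_i$ is a head. The $z_i$ are connected through the $c_i$, so two blocks sharing an $x$ or a $y$ would close a cycle of length at least four. The blocks with heads $z_i$ therefore form a perfect matching.

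An MDL-optimal network thus decides the instance, which completes Theorem 2. ∎
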